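# Confidence Corridors and the Limits of Oracle Efficiency for Logistic Additive Models Near Separation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Inference for generalized additive models (GAMs) rests on the oracle principle, which says that a component can be estimated as well as if the others were known. For a binary response, its proofs assume bounded log odds and so exclude models that discriminate almost perfectly. We study the principle at every noise level $\sigma\in[0,1]$ of a logistic GAM, including complete separation. We assume fixed dimension, known Hölder smoothness $\beta\ge2$, a positive Lipschitz design density, and that no predictor under study decides the outcome alone. If at least three components have slopes bounded away from zero, then all scale-normalized components are estimable at the oracle minimax rate in supremum norm, without knowledge of $\sigma$. In that case one simultaneous confidence corridor is asymptotically exact uniformly in $\sigma$, and its width is optimal up to logarithms. With only two predictors, both monotone, the oracle rate is attainable if and only if $\sigma\gtrsim\{n(\log n)^{2\beta}\}^{-1/(4\beta+1)}$. The same threshold holds for the log-odds components in every dimension $d\ge2$. Below it, and down to $n^{-(2\beta-1)/(2\beta+3)}$, the minimax relative error is $(n\sigma)^{-1/2}$. Strictly inside this range we give an asymptotically exact corridor for two predictors, based on Brownian motion in place of the Gumbel law.

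**Keywords:** Accuracy ratio; Confidence corridor; Generalized additive model; Minimax rate; Oracle efficiency; Separation.

**JEL Classification:** C14; C25; G33.

## 1 INTRODUCTION

The generalized additive model (GAM) of Hastie and Tibshirani (1990) is a standard way to relate a binary response to several predictors. Under the logit link, the data $\{(\mathbf X_i,Y_i)\}_{i=1}^n$ are iid copies of $(\mathbf X,Y)$ with

$$Y=1\{m(\mathbf X)>\sigma U\},\qquad m(\mathbf x)=m_0+\sum_{j=1}^d m_j(x_j),\qquad \mathbf x\in[0,1]^d. \tag{1}$$

Here $U$ is independent of $\mathbf X$ and has distribution function $\Lambda(t)=1/(1+e^{-t})$. Thus $\eta(\mathbf x)=\mathrm P(Y=1|\mathbf X=\mathbf x)=\Lambda\{m(\mathbf x)/\sigma\}$, read as $1\{m(\mathbf x)>0\}$ when $\sigma=0$. Location and scale are fixed by

$$\int_0^1 m_j=0\quad(1\le j\le d),\qquad 12\int_0^1(z-1/2)\,m_1(z)\,dz=1. \tag{2}$$

The normalized components $m_j$ determine how subjects are ranked. The usual log-odds components are $g_j=m_j/\sigma$.

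Zheng, Liu, Yang and Härdle (2014), hereafter ZLYH, constructed simultaneous confidence corridors (SCCs) for GAM components. They applied them to a model of corporate default with an accuracy ratio (AR) of 97.56%. Their theory keeps the log odds in a fixed compact set, as do Stone (1986), Horowitz and Mammen (2004) and Liu, Yang and Härdle (2013). In (1) this keeps $\sigma$ away from zero. But $1-\mathrm{AR}$ is of order $\sigma^2$ (Section 5), so a highly accurate rating model is one with small $\sigma$. We ask what remains of the oracle principle and of the SCC in that case.

Our assumptions are listed in the Appendix. The dimension $d\ge2$ is fixed, the components are Hölder of order $\beta\ge2$, and the design density is positive and Lipschitz. The first $\min(d,3)$ components have slopes bounded away from zero, while any others may be nonmonotone or zero. No predictor whose component is estimated can decide the outcome alone. For $\beta=2$, the minimax rates in supremum norm are then as follows, up to logarithms.

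| Noise level | $m_j$ when $d\ge3$, and the oracle | $m_1$ when $d=2$, and relative error of $g_j$ |
|---|---|---|
| $n^{-1/9}\le\sigma\le1$ | $(\sigma/n)^{2/5}$ | $(\sigma/n)^{2/5}$ |
| $n^{-3/7}\le\sigma\le n^{-1/9}$ | $(\sigma/n)^{2/5}$ | $(n\sigma)^{-1/2}$ |
| $n^{-2/3}\le\sigma\le n^{-3/7}$ | $(\sigma/n)^{2/5}$ | at least $(n\sigma)^{-1/2}$ |
| $\sigma\le n^{-2/3}$ | $n^{-2/3}$ | at least $\min\{1,(n\sigma)^{-1/2}\}$ |

The oracle principle therefore fails for two predictors and holds for the normalized components of three or more. With two predictors, no noise level permits a rate better than $n^{-4/9}$. With three, the rate improves all the way to $n^{-2/3}$.

The reason is geometric. Near separation, the data mainly reveal the boundary $\{m=0\}$. When $d=2$ this is a curve $m_1(x_1)=-m_0-m_2(x_2)$, and applying any increasing function to both sides leaves it unchanged. When $d\ge3$ the boundary determines the normalized components, and we prove that it does so with Lipschitz stability. The special role of three factors is familiar from additive utility theory (Debreu 1960), and the qualitative uniqueness reduces to Pexider's equation (Radó and Baker 1987).

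Recent work on inference for additive components includes Lu, Kolar and Liu (2020), Gregory, Mammen and Wahl (2021) and Kim and Choi (2026), all for the identity link. The closest results on small noise concern linear scores. Hsu and Mazumdar (2024) found the regimes for estimating the direction of the coefficient vector. Kuchelmeister and van de Geer (2023) obtained separate bounds for its direction and its length, and our term $(n\sigma)^{-1/2}$ for log odds is the analogue of the latter. See also Chardon, Lerasle and Mourtada (2024) and Chen and Mazumdar (2026). At $\sigma=0$, the oracle rate is the classical one for a boundary curve (Korostelev and Tsybakov 1993). To our knowledge, the componentwise rates across noise levels, the contrast between $d=2$ and $d\ge3$, and corridors that stay exact under separation are new.

Section 2 describes the estimator and the stability inequality. Section 3 gives the minimax rate and the SCC for $d\ge3$. Section 4 locates the breakdown of oracle efficiency, and Section 5 restates it in terms of the accuracy ratio. The Appendix contains the assumptions and all proofs.

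## 2 BACKFITTED KERNEL SMOOTHING NEAR SEPARATION

We use the two-step plan of Horowitz and Mammen (2004) and Liu, Yang and Härdle (2013), in which a global pilot fit is followed by univariate kernel smoothing. Write $m_{-j}=m-m_j$.

The pilot $(\hat m,\hat\sigma)$ maximizes the Bernoulli likelihood of the first $n_1$ observations. The maximum is over $n_1^{-2}\le\sigma\le1$ and all $m$ satisfying (A1) and (A2), together with (A3) when $d=2$. In the variables $(m/\sigma,1/\sigma)$ this is a concave problem on a compact convex set. A maximizer exists even when the data are separated.

The second step uses the other $n_2=n-n_1$ observations. Let $K\in C^1(\mathbb R)$ be a symmetric density supported on $[-1,1]$. Let $\ell=\lceil\beta\rceil-1$, $\mathbf p(v)=(1,v,\dots,v^\ell)^{\mathsf T}$ and $v_i=(X_{ij}-x)/h$. Define the working scale $s=\max(\hat\sigma,s_n)$ and

$$t_i(x,\theta)=\{\hat m_{-j}(\mathbf X_i)+\theta^{\mathsf T}\mathbf p(v_i)\}/s.$$

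The estimator $\hat m_{\mathrm{BK},j}(x)$ is the first entry of

$$\hat\theta(x)=\operatorname*{argmax}_\theta\sum_{i>n_1}K(v_i)\left[Y_it_i(x,\theta)-\log\{1+e^{t_i(x,\theta)}\}\right], \tag{3}$$

and is zero if there is no maximizer. The floor $s_n$ keeps the criterion smooth when $\sigma$ is tiny, much as smoothing does for the maximum score estimator in Horowitz (1992). We use one tuning for estimation and another for corridors:

$$\begin{aligned}
&\text{(T1)}\quad n_1=\lfloor n/2\rfloor, && s_n=(\log n/n)^{\beta/(\beta+1)}, && h=(s\log n/n)^{1/(2\beta+1)};\\
&\text{(T2)}\quad n_1=\lfloor n/\log n\rfloor, && s_n=n^{-\beta/(\beta+1)}(\log n)^{10}, && h=(s/n)^{1/(2\beta+1)}(\log n)^{-4}.
\end{aligned}$$

The pilot estimates $\eta$ well in every dimension. The following inequality transfers this accuracy to the components. It is false for $d=2$.

**Proposition 1.** *Let $d\ge3$. Let $m$ satisfy (A1)–(A3), let $\bar m$ satisfy (A1) and (A2), and let $\sigma,\bar\sigma\in[0,1]$. Then*

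$$|\bar m_0-m_0|+\sum_{j=1}^d\|\bar m_j-m_j\|_1+|\bar\sigma-\sigma|\le C\,\|\Lambda(\bar m/\bar\sigma)-\Lambda(m/\sigma)\|_1,$$

*where $C$ depends only on $d$ and the constant $L$ in the assumptions.*

## 3 GAM INFERENCE VIA SCC WITH THREE OR MORE PREDICTORS

### 3.1 Main Results

Let $f$ be the density of $\mathbf X$. Let $\mathcal P$ be the set of triples $(m,\sigma,f)$ that satisfy (A1)–(A4) with $\sigma\in[0,1]$, and let $\mathcal P(\sigma_n)$ be the subset with $\sigma_n/2\le\sigma\le\sigma_n$.

A sequence $r_n$ is *attainable* if some estimator has loss $O_p(r_n)$ uniformly over $\mathcal P(\sigma_n)$. It is a *lower bound* if, for every estimator and every $r_n'=o(r_n)$,

$$\inf_{\mathcal P(\sigma_n)}\mathrm P(\text{loss}\le r_n')\to0.$$

It is the *minimax rate* if it is both. Under supremum loss, a corridor whose width is of smaller order than a lower bound has worst-case coverage tending to zero. Put

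$$\rho_n(\sigma)=\left(\frac{\sigma\log n}{n}\right)^{\beta/(2\beta+1)}+\left(\frac{\log n}{n}\right)^{\beta/(\beta+1)}. \tag{4}$$

**Theorem 1.** *Let $d\ge3$, assume (A1)–(A4), and use (T1). There is a constant $C$ such that*

$$\inf_{\mathcal P}\mathrm P\Big\{\max_{1\le j\le d}\|\hat m_{\mathrm{BK},j}-m_j\|_\infty\le C\rho_n(\sigma)\Big\}\to1.$$

*For every sequence $\sigma_n\in[0,1]$ and every $j$, the minimax rate for $m_j$ in supremum norm is $\rho_n(\sigma_n)$. It is also the minimax rate for an oracle who knows $\sigma$ and $m_{-j}$. This last statement holds for $d=2$, $j=1$ as well.*

Next let $\Gamma=\int K\mathbf p\mathbf p^{\mathsf T}$, and let $K^*(v)$ be the first entry of $\Gamma^{-1}\mathbf p(v)K(v)$. For $\beta=2$ we have $K^*=K$. With $a_h=\sqrt{-2\log h}$ and $\alpha\in(0,1)$, set

$$Q_h(\alpha)=a_h+a_h^{-1}\left[\log\frac{\|(K^*)'\|_2}{2\pi\|K^*\|_2}-\log\left\{-\tfrac12\log(1-\alpha)\right\}\right].$$

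The standard error $\widehat{\mathrm{se}}(x)$ is defined in (5) below.

**Theorem 2.** *Let $d\ge3$, assume (A1)–(A4), and use (T2). For each $j$,*

$$\sup_{\mathcal P}\left|\mathrm P\left\{\sup_{x\in[h,1-h]}\frac{|\hat m_{\mathrm{BK},j}(x)-m_j(x)|}{\widehat{\mathrm{se}}(x)}\le Q_h(\alpha)\right\}-(1-\alpha)\right|\to0.$$

*The width of this corridor is $O_p\{\rho_n(\sigma)(\log n)^8\}$, uniformly over $\mathcal P$.*

*Let $\tilde m_j$ be the oracle smoother, given by (3) with the same $h$ and with $(m_{-j},\sigma)$ in place of $(\hat m_{-j},s)$. Then, uniformly over the part of $\mathcal P$ where $\sigma\ge2s_n$,*

$$\sup_{x\in[h,1-h]}|\hat m_{\mathrm{BK},j}(x)-\tilde m_j(x)|/\widehat{\mathrm{se}}(x)=o_p\{(\log n)^{-1/2}\}.$$

The critical value has the same form as in ZLYH. What is new is that the corridor stays exact down to $\sigma=0$, where the model is nonregular. The user need not know which regime applies.

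### 3.2 Implementation

The standard error comes from the local fit. With $\hat t_i=t_i\{x,\hat\theta(x)\}$,

$$\widehat{\mathrm{se}}(x)=\frac{\|K^*\|_2}{\hat A(x)}\left\{\frac{\hat V(x)}{n_2h}\right\}^{1/2}, \tag{5}$$

$$\hat A(x)=\frac1{n_2hs}\sum_{i>n_1}K(v_i)\Lambda'(\hat t_i),\qquad \hat V(x)=\frac1{n_2h}\sum_{i>n_1}K(v_i)\{Y_i-\Lambda(\hat t_i)\}^2.$$

The sandwich form is needed because the working scale may be much larger than $\sigma$.

Theorem 1 also gives a variable selection rule. Under (T1) the observable quantity $h^\beta$ has the order of $\rho_n(\sigma)$. Take $\lambda_n\to\infty$ and keep predictor $j$ if $\|\hat m_{\mathrm{BK},j}\|_\infty>\lambda_nh^\beta$. This rule is consistent at every noise level, provided each nonzero component has norm of larger order than $\lambda_n\rho_n(\sigma)$.

## 4 THE LIMITS OF ORACLE EFFICIENCY

### 4.1 Main Results

We now consider two further problems.

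- **(a)** Estimate $m_1$ when $d=2$, with loss $\|\check m_1-m_1\|_\infty$.
- **(b)** Estimate $g_j$ when $d\ge2$ and $\sigma_n>0$, with relative loss $\sigma_n\|\check g_j-g_j\|_\infty$. Here $j=1$ if $d=2$.

By Theorem 1 the oracle rate in both is $\rho_n(\sigma_n)$. Define

$$\kappa_n(\sigma)=\min\{1,(n\sigma)^{-1/2}\},\qquad \sigma_n^*=\{n(\log n)^{2\beta}\}^{-1/(4\beta+1)},\qquad \sigma_n^\dagger=n^{-(2\beta-1)/(2\beta+3)},$$

and note that $\sigma_n^\dagger=o(\sigma_n^*)$.

**Theorem 3.** *Under (A1)–(A4), the following hold in problems (a) and (b).*

*(i) For every sequence $\sigma_n$, the rate $\rho_n(\sigma_n)+\kappa_n(\sigma_n)$ is a lower bound.*

*(ii) If $\sigma_n\gtrsim\sigma_n^\dagger$, it is the minimax rate, and it is attained without knowledge of $\sigma_n$.*

*(iii) The oracle rate is attainable if and only if $\sigma_n\gtrsim\sigma_n^*$.*

In particular, the best rate in problem (a) over all noise levels is

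$$\kappa_n(\sigma_n^*)=n^{-2\beta/(4\beta+1)}(\log n)^{\beta/(4\beta+1)}.$$

The alternatives that give the bound $\kappa_n$ all share one boundary, so knowing the boundary would not remove it. The same construction works at $m=x_1+x_2-1$, whose boundary meets every horizontal and vertical line. The failure is thus not caused by the weaker form that (A3) takes when $d=2$.

Below $\sigma_n^*$, the error with two predictors accumulates along the boundary like a random walk. This calls for a different corridor.

**Theorem 4.** *Let $d=2$, assume (A1)–(A4), and suppose that $\sigma_n/\sigma_n^\dagger\to\infty$ and $\sigma_n/\sigma_n^*\to0$. With $\check g_1$ and $\hat q_\alpha$ as in Section 4.2,*

$$\sup_{\mathcal P(\sigma_n)}\left|\mathrm P\{\|\check g_1-g_1\|_\infty\le\hat q_\alpha\}-(1-\alpha)\right|\to0.$$

*Moreover $\sigma_n\hat q_\alpha=O_p\{(n\sigma_n)^{-1/2}\}$ uniformly, which is the minimax rate.*

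We do not determine the exact rate in problems (a) and (b) when $\sigma_n=o(\sigma_n^\dagger)$. There we prove only the lower bound, which suffices for Theorem 3(iii).

### 4.2 Implementation

Use (T1). Put $\hat g=\hat m/\hat\sigma$, $\hat g_1=\hat m_1/\hat\sigma$ and $c_0=1/(2dL^2)$. Define a strip around the estimated boundary and the working residuals by

$$\mathcal S=\{\mathbf x:|\hat g(\mathbf x)|\le1,\ c_0/2\le x_2\le1-c_0/2\},\qquad Z_i=\frac{Y_i-\Lambda\{\hat g(\mathbf X_i)\}}{\Lambda'\{\hat g(\mathbf X_i)\}}.$$

For $d\ge3$ only the scale needs correcting. Set $\check g_j=\check\tau\,\hat m_{\mathrm{BK},j}$, where

$$\check\tau=\frac1{\hat\sigma}\left\{1+\frac{\sum\hat g(\mathbf X_i)Z_i}{\sum\hat g(\mathbf X_i)^2}\right\} \tag{6}$$

and both sums run over $i>n_1$ with $\mathbf X_i\in\mathcal S$.

For $d=2$, let $\hat\gamma(x_1)$ solve $\hat m\{x_1,\hat\gamma(x_1)\}=0$. Fix a $C^1$ density $\chi$ supported on $[-c_0,c_0]$ and put

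$$\omega(\mathbf x)=\hat\sigma^{-1}\chi[\{x_2-\hat\gamma(x_1)\}/\hat\sigma].$$

Let $\Pi$, with kernel $\Pi(x,z)$, be the $L^2[0,1]$ projection onto piecewise polynomials of degree $\ell$ on $M=\lceil\{n/(\hat\sigma\log n)\}^{1/(2\beta+1)}\rceil$ equal cells. Let $\hat f$ be the histogram of the pilot sample with cell side of order $(\log n/n)^{1/4}$, truncated to $[1/L,L]$. Define

$$\psi_x(z)=\Pi(x,z)-1,\qquad \Psi_x(z)=\int_0^z\psi_x,\qquad W_x(\mathbf x)=\partial_1\{\Psi_x(x_1)\omega(\mathbf x)\}.$$

The estimators are

$$\check g_1(x)=\Pi\hat g_1(x)+\frac1{n_2}\sum_{i>n_1}\frac{W_x(\mathbf X_i)Z_i}{\hat f(\mathbf X_i)},\qquad \check m_1=\frac{\check g_1}{12\int(z-1/2)\check g_1(z)\,dz}. \tag{7}$$

Finally, let $\zeta_i=\partial_1\omega(\mathbf X_i)Z_i/\hat f(\mathbf X_i)$ and draw independent standard normal $e_i$. Then $\hat q_\alpha$ is the $1-\alpha$ quantile, given the data, of

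$$\sup_{x\in[0,1]}\Big|n_2^{-1}\sum_{i>n_1}e_i\zeta_i\big(1\{X_{i1}\le x\}-1+X_{i1}\big)\Big|. \tag{8}$$

## 5 IMPLICATIONS FOR CREDIT RATING

The accuracy ratio is twice the area under the ROC curve minus one (Engelmann, Hayden and Tasche 2003). Let $q$ be the density of $m(\mathbf X)$ and let $p=\mathrm P(Y=1)$. For the true score and $\sigma>0$,

$$1-\mathrm{AR}=\frac{2\sigma^2}{p(1-p)}\iint_{u<u'}q(\sigma u)\,q(\sigma u')\,\Lambda(u)\Lambda(-u')\,du\,du'.$$

By Lemma A.1, $q$ is bounded above and is bounded below near zero. Hence $1-\mathrm{AR}\asymp\sigma^2$.

For $\beta=2$ and under (A1)–(A4), Theorem 3 therefore says that log-odds effects can be estimated at the oracle rate exactly when $1-\mathrm{AR}\gtrsim(n\log^4n)^{-2/9}$. For a more accurate rating model, no corridor of oracle width for a log-odds effect is uniformly valid. This does not contradict ZLYH, whose limit holds $\sigma$ fixed. Theorem 2 shows that, with three monotone rating factors, exact corridors remain available for the normalized components. These are all that is needed to test whether a factor's effect is zero, linear or monotone.

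## APPENDIX

Fix $d\ge2$, $\beta\ge2$ and $L\ge4$, all known. Let $J=\{1,\dots,d\}$ if $d\ge3$, and $J=\{1\}$ if $d=2$. The assumptions are the following.

**(A1)** *The function $m$ is additive and satisfies (2), with $|m_0|\le L$. Each $m_j$ and its first $\ell$ derivatives are bounded by $L$, and $m_j^{(\ell)}$ is Hölder of order $\beta-\ell$ with constant $L$.*

**(A2)** *For $j\le\min(d,3)$, $m_j'\ge1/L$.*

**(A3)** *For each $j\in J$ and $z\in[0,1]$, the function $m$ takes a value at most $-1/L$ and a value at least $1/L$ on $\{x_j=z\}$.*

**(A4)** *The density $f$ is $L$-Lipschitz on $[0,1]^d$, and $1/L\le f\le L$.*

We call the coordinates in (A2) *anchors*. For $d=2$, (A3) cannot hold for both coordinates, and for the first it means $m(1,0)\le-1/L$ and $m(0,1)\ge1/L$. The inequalities in (A1)–(A3) hold strictly for

$$m^\circ=\sum_j(x_j-1/2)\quad(d\ge3),\qquad m^\circ=(x_1-1/2)+2(x_2-1/2)\quad(d=2).$$

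Positive constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on $d,\beta,L$ and the kernels. "With high probability" means with probability tending to one uniformly over the parameters considered. For an additive $D=D_0+\sum_jD_j$ with centered components, put $\|D\|_+=|D_0|+\sum_j\|D_j\|_1$. Also put

$$H(p,p')=(\sqrt p-\sqrt{p'})^2+(\sqrt{1-p}-\sqrt{1-p'})^2.$$

### A.1. Preliminaries

**Lemma A.1.** *Assume (A1), (A2) and (A4), and let $q_j(z,t)$ be the density of $(X_j,m(\mathbf X))$.*

*(i) $q_j\le C$.*

*(ii) Assume also (A3). For $j\in J$, $z\in[0,1]$ and $|t|\le1/(2L)$, there is a point $\mathbf x^\circ$ with $x_j^\circ=z$, $m(\mathbf x^\circ)=t$ and $x_k^\circ\in[c_0,1-c_0]$ for $k\ne j$. Moreover $q_j(z,t)\ge c$.*

*(iii) If $d\ge3$, then $q_j$ is $C$-Lipschitz on $[0,1]\times\mathbb R$.*

*Proof.* Take an anchor $k\ne j$ and solve $m=t$ for $x_k$. Then $q_j(z,t)$ is the integral of $f/m_k'$ over those values of the other $d-2$ coordinates for which a solution exists. This gives (i).

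Moving all coordinates other than $x_j$ into $[c_0,1-c_0]$ changes $m$ by at most $dLc_0=1/(2L)$. So (A3) and the intermediate value theorem give $\mathbf x^\circ$. By (A2), the equation stays solvable when the other $d-2$ coordinates are within a small constant of those of $\mathbf x^\circ$. This gives (ii).

For (iii), take two anchors $k,l\ne j$ and let $\mathbf y$ denote the remaining coordinates. In the variables $u=m_k(x_k)$ and $v=m_l(x_l)$, the density $F=f/(m_k'm_l')$ is bounded and Lipschitz, with $(u,v)$ ranging over a fixed rectangle. For a Lipschitz function $a$,

$$q_j(z,t)=\iint F\{z,\mathbf y,u,t-a(z,\mathbf y)-u\}\,du\,d\mathbf y.$$

The inner integral is over a possibly empty interval whose endpoints are Lipschitz in $(z,t)$. ∎

**Lemma A.2.** *Assume (A1), (A2) and (A4).*

*(i) Let $\bar m$ satisfy (A1) and (A2), let $\Delta=\bar m_{-j}-m_{-j}$, and let $G$ be $\Lambda$ or $\Lambda'$. If $d\ge3$ or $\Delta=0$, then for all $s>0$ and real $a,a'$,*

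$$\mathrm E\left[\left|G\Big(\frac{m+\Delta+a'}{s}\Big)-G\Big(\frac{m+a}{s}\Big)\right|\ \Big|\ X_j\right]\le C(\|\Delta\|_++|a'-a|).$$

*(ii) Let $\eta^+$ and $\eta^-$ be the pointwise supremum and infimum of $\Lambda(\bar m/\bar\sigma)$ over $|\bar m-m|\le\epsilon$ and $\sigma\le\bar\sigma\le\sigma+\epsilon$. Then*

$$\mathrm E\{H(\eta^+,\eta^-)|X_j\}\le C\min(\epsilon,\epsilon^2/\sigma).$$

*Proof.* (i) Put $m^\lambda=m+a+\lambda(\Delta+a'-a)$. The difference is at most

$$\int_0^1|\Delta+a'-a|\,s^{-1}|G'(m^\lambda/s)|\,d\lambda.$$

To bound the term with $|\Delta_k(x_k)|$, integrate first over an anchor $l\notin\{j,k\}$. Since $\partial_lm^\lambda\ge1/L$, this inner integral is at most $L\|G'\|_1$. The constant terms need only an anchor other than $j$.

(ii) By (1), $\eta^+-\eta^-\le\mathrm P\{|m-\sigma U|\le\epsilon(1+|U|)\mid\mathbf X\}$. Lemma A.1(i) and $H(p,p')\le2|p-p'|$ give the bound $C\epsilon$.

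It remains to treat $\epsilon\le\sigma$. With $g=m/\sigma$, every admissible value of $\bar m/\bar\sigma$ is within $(\epsilon/\sigma)(1+|g|)$ of $g$ and has modulus at least $|g|/2-1$. The derivatives of $\sqrt{\Lambda(\pm t)}$ are bounded by $e^{-|t|/2}$. Hence $H\lesssim(\epsilon/\sigma)^2(1+|g|)^2e^{-|g|/2}$, whose conditional mean is $O(\epsilon^2/\sigma)$. ∎

**Proof of Proposition 1.** Let $\epsilon(u)$ be the volume of the symmetric difference of $\{m>\sigma u\}$ and $\{\bar m>\bar\sigma u\}$. For fixed $\mathbf x$ the corresponding events in $U$ are nested, so

$$\|\Lambda(\bar m/\bar\sigma)-\Lambda(m/\sigma)\|_1=\mathrm E\,\epsilon(U).$$

Fix $|u|\le1/(2L)$. Put $\epsilon=\epsilon(u)$, $t=\sigma u$ and $D=(\bar m-\bar\sigma u)-(m-t)$. We show that $\|D\|_+\le C\epsilon$. Since $D_0=\bar m_0-m_0-(\bar\sigma-\sigma)u$, integration over $u$ then proves the proposition.

*Step 1: reduction to a level set.* On $\{m=t\}$ let $\mu$ be surface measure divided by $|\nabla m|$. For each anchor $k$ it equals $d\mathbf x_{-k}/m_k'(x_k)$, so its one-dimensional marginal densities are bounded. Let $\Sigma$ be the part of the level set where some anchor lies in $[c_0/2,1-c_0/2]$.

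At a point of $\Sigma$ we have $D=\bar m-\bar\sigma u$. The line through this point in the direction of such an anchor meets the symmetric difference in length at least $\min(|D|/L,c_0/2)\ge c|D|$. Therefore

$$\int_\Sigma|D|\,d\mu\le C\epsilon. \tag{A.1}$$

*Step 2: the anchors.* Use coordinates $u_k=m_k(x_k)$ for $k\le3$, and $\mathbf y=(x_4,\dots,x_d)$. Take $\mathbf x^\circ$ from Lemma A.1(ii), with $j=1$ and any $z$. Let $I$ be the intersection of $[u_1^\circ-c,u_1^\circ+c]$ with the range of $m_1$, and let $I'=[u_2^\circ-c,u_2^\circ+c]$. For small $c$, the set $\Sigma$ contains a graph over the product of $I\times I'$ and a cube about $\mathbf y^\circ$, with $u_3$ determined by $m=t$. By (A.1) and Fubini's theorem, for some $\mathbf y$,

$$\int_I\int_{I'}|\phi_1(u_1)+\phi_2(u_2)+\phi_3(u_1+u_2)|\,du_2\,du_1\le C\epsilon. \tag{A.2}$$

Here $\phi_k=D_k\circ m_k^{-1}$ for $k=1,2$, and $\phi_3$ collects $D_3$ and the constants.

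Let $\psi$ be a function on $I$ that is orthogonal to affine functions, with $|\psi|\le1$. It has a second primitive $\Psi$ such that $\Psi$ and $\Psi'$ vanish at both ends of $I$. Let $\chi_0$ be a translate of a fixed smooth density, supported inside $I'$, and put

$$W=\partial_1(\partial_1-\partial_2)\{\Psi(u_1)\chi_0(u_2)\}=\psi\chi_0-\Psi'\chi_0'.$$

Then $|W|\le C$ and $\int W\,du_2=\psi$. Also $W$ integrates to zero along the lines $u_2=\text{const}$ and $u_1+u_2=\text{const}$. Thus (A.2) gives $|\int\psi\phi_1|\le C\epsilon$. By duality, $\phi_1$ is within $C\epsilon$ of an affine function in $L^1(I)$.

Boundedly many such intervals cover the range of $m_1$, with consecutive overlaps of length at least $c/2$. The coefficients of their affine functions therefore agree up to $C\epsilon$. The same argument applies to the other two anchors. Because $D_k$ and $m_k$ are centered, there are numbers $a_k$ with

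$$\|D_k-a_km_k\|_1\le C\epsilon,\qquad k=1,2,3.$$

The normalization (2) gives $|a_1|\le C\epsilon$. By (A.2), the affine function $-a_3u_1+(a_2-a_3)u_2+\text{const}$ has norm at most $C\epsilon$ in $L^1(I\times I')$. Hence $|a_2|+|a_3|\le C\epsilon$, and $\|D_k\|_1\le C\epsilon$ for $k\le3$.

*Step 3: the other terms.* We now have $\int_\Sigma|D_0+\sum_{k>3}D_k|\,d\mu\le C\epsilon$. Let $j>3$ and $z\in[0,1]$. By Lemma A.1(ii), $\Sigma$ contains a graph over a box in $\mathbf x_{-1}$ with sides at least $c$, whose $j$th side is $[z-c,z+c]\cap[0,1]$. By Fubini's theorem, $D_j$ is within $C\epsilon$ of a constant in $L^1$ of that side. Overlapping these intervals and using the centering gives $\|D_j\|_1\le C\epsilon$. Finally $|D_0|\le C\epsilon$, since $\mu(\Sigma)\ge c$. ∎

Write $\hat\eta=\Lambda(\hat m/\hat\sigma)$, $\hat H=\int H(\hat\eta,\eta)f$ and

$$\delta=(\sigma/n_1)^{\beta/(2\beta+1)}+n_1^{-\beta/(\beta+1)}.$$

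**Lemma A.3.** *Under (A1)–(A4), the following hold with high probability.*

*(i) $\hat H\lesssim\min\{n_1^{-\beta/(\beta+1)},\ \sigma^{-1}(\sigma/n_1)^{2\beta/(2\beta+1)}\}$, the second entry being infinite at $\sigma=0$.*

*(ii) $\|\hat\eta-\eta\|_1\lesssim\delta$. If $d\ge3$, then also $\|\hat m-m\|_++|\hat\sigma-\sigma|\lesssim\delta$.*

*(iii) If $\sigma\ge Cn_1^{-\beta/(\beta+1)}$ with $C$ large, then $\hat\sigma\asymp\sigma$.*

*Proof.* Write $n$ for $n_1$. We use Theorem 1 of Wong and Shen (1995). Suppose a class of densities has Hellinger bracketing entropy $\mathcal H$ with $\int_0^{\sqrt2\epsilon}\mathcal H^{1/2}(cu)\,du\le c\sqrt n\epsilon^2$. Then, outside an event of probability $4e^{-cn\epsilon^2}$, every member at Hellinger distance at least $\epsilon$ from the truth has likelihood ratio below $e^{-cn\epsilon^2}$.

The likelihood ratio of the pilot is at least $1$ if $\sigma\ge n^{-2}$. Otherwise, with high probability, $|m(\mathbf X_i)|\ge n^{-3/2}$ and $Y_i=1\{m(\mathbf X_i)>0\}$ for all $i$. The candidate $(m,n^{-2})$ then has ratio at least $1/2$, and so does the pilot.

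The functions allowed in the pilot have a uniform $\epsilon$-net of logarithmic size $O(\epsilon^{-1/\beta})$. Combine it with an $\epsilon$-grid for the scale. By Lemma A.2(ii), $\mathcal H(u)\lesssim u^{-2/\beta}$ for the whole class, and $\mathcal H(u)\lesssim(u\sqrt\sigma)^{-1/\beta}$ for the subclass with scale at least $c\sigma$. The first bound gives $\hat H\lesssim n^{-\beta/(\beta+1)}$. This proves (i) when $\sigma\le Cn^{-\beta/(\beta+1)}$.

By Lemma A.1, the event $\{|m|\le\sigma/(2L)\}$ has probability at least $c\sigma$, while $\{|\hat m|\le\hat\sigma\}$ has probability at most $C\hat\sigma$. On the first event minus the second, $|\hat\eta-\eta|\ge c$. So a sufficiently small ratio $\hat\sigma/\sigma$ would force $\hat H\ge c\sigma$. For $\sigma\ge Cn^{-\beta/(\beta+1)}$ this is impossible. The pilot then lies in the subclass, and the second entropy bound completes (i).

Apply $|p-p'|\le2\sqrt p\,|\sqrt p-\sqrt{p'}|+(\sqrt p-\sqrt{p'})^2$ to the less likely outcome. Since $\mathrm E\min(\eta,1-\eta)\lesssim\sigma$, we obtain $\|\hat\eta-\eta\|_1\lesssim(\sigma\hat H)^{1/2}+\hat H\lesssim\delta$. Proposition 1 gives the rest of (ii).

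For (iii) it remains to show $\hat\sigma\lesssim\sigma$. If $d\ge3$, this follows from (ii), because $\delta\lesssim\sigma$. If $d=2$, then $\hat m$ satisfies (A3), and the comparison of the two events applies with the roles exchanged. ∎

In all upper bounds below we condition on a pilot sample for which Lemma A.3 holds. The resulting bounds are uniform over such samples.

### A.2. Proof of Theorem 1

*Upper bound.* We treat both tunings together. Put $w=\{s/(nh)\}^{1/2}$ and $\rho=w\sqrt{\log n}$. Lemma A.3 gives $s\asymp\sigma+s_n$ and $\delta\lesssim(s/n_1)^{\beta/(2\beta+1)}$. It follows that

$$\delta+h^\beta\lesssim\rho\lesssim s,\qquad \log n/(nh)=\rho^2/s. \tag{A.3}$$

Under (T1), $\rho=h^\beta\asymp\rho_n(\sigma)$.

Let $\xi=Y-\Lambda\{m(\mathbf X)/s\}$, and let $f_j$ be the density of $X_j$. Then $\mathrm E(|\xi|\mid X_j)\lesssim s$. Define

$$b(z)=f_j(z)\,\mathrm E(\xi|X_j=z)=\int q_j(z,t)\{\Lambda(t/\sigma)-\Lambda(t/s)\}\,dt.$$

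The factor in braces is odd and $q_j$ is Lipschitz, so $|b|\lesssim|s^2-\sigma^2|$. If $s=\hat\sigma$ this is $O(\delta)$. If $s=s_n$ it is $O(s_n^2)$. In both cases $|b|\lesssim\delta$.

Let $\theta_x$ have entries $h^km_j^{(k)}(x)/k!$ for $0\le k\le\ell$. The score of (3) is a positive multiple of

$$S(x,\theta)=\frac1{n_2h}\sum_{i>n_1}K(v_i)\mathbf p(v_i)\big[Y_i-\Lambda\{t_i(x,\theta_x+\theta)\}\big].$$

Lemma A.2(i) removes the pilot error and the Taylor remainder from its mean. This leaves

$$\mathrm ES(x,\theta)=-\int K(v)\,A\{x+hv,\theta^{\mathsf T}\mathbf p(v)\}\,\mathbf p(v)\mathbf p(v)^{\mathsf T}\theta\,dv+O(\delta+h^\beta), \tag{A.4}$$

where the integral is over $x+hv\in[0,1]$ and

$$A(z,a)=\int_0^1\mathrm E\,q_j(z,sU-\lambda a)\,d\lambda.$$

By Lemma A.1, $A$ is Lipschitz, and $A(z,a)\ge c$ for $|a|\le1/(4L)$.

Fix $C_1\ge1$ and let $|\theta|\le C_1\rho$. The summands of $S$ are bounded, and by Lemma A.2(i) their mean absolute value is $O\{h(s+C_1\rho)\}$. They are Hölder in $(x,\theta)$ with constants polynomial in $n$. Bernstein's inequality on a grid of polynomial size, together with (A.3), gives

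$$\sup_{x,\theta}|S-\mathrm ES|\le C\sqrt{C_1}\,\rho$$

with high probability, where $C$ does not depend on $C_1$. Hence, on the sphere $|\theta|=C_1\rho$,

$$\theta^{\mathsf T}S(x,\theta)\le C_1\rho^2\big(-cC_1+C\sqrt{C_1}\big)<0$$

for all $x$, once $C_1$ is large. By concavity, $\hat\theta(x)$ exists and

$$\sup_{x\in[0,1]}|\hat\theta(x)-\theta_x|\le C_1\rho. \tag{A.5}$$

This proves the upper bound for $d\ge3$. For the oracle with $d=2$, use $m_{-1}$ and $s=\max(\sigma,s_n)$ under (T1). Then $|b|\lesssim|s-\sigma|\le s_n\lesssim\rho$ by Lemma A.1(i). The rest of the argument does not use Lipschitz continuity of $q_j$, so it applies unchanged.

*Lower bound.* Let $d\ge2$, $j\in J$, $\sigma=\sigma_n$ and $f\equiv1$. Put $\rho=\rho_n(\sigma)$ and $M=\lceil\rho^{-1/\beta}\rceil$. Take a smooth $\phi$ supported in $(0,1)$, orthogonal to affine functions, with $\|\phi\|_\infty=1$. For $\iota\in\{0,1\}^M$, add

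$$a\rho\sum_{k=1}^M\iota_k\phi(Mx_j-k+1)$$

to $m^\circ$. For a small constant $a>0$, all these functions satisfy (A1)–(A3), and they differ only in the $j$th component.

Give $\iota$ the uniform prior and condition on $X_{1j},\dots,X_{nj}$. The data split into $M$ independent cells, and the $k$th cell depends only on $\iota_k$. At least $M/2$ cells contain at most $2n/M$ observations. By (4),

$$\rho^{1/\beta}\min(\rho,\rho^2/\sigma)\lesssim\log n/n.$$

Lemma A.2(ii) then shows that in each such cell the two laws have Hellinger affinity at least $n^{-Ca}$. The Bayes error for $\iota_k$ is at least one quarter of the squared affinity. The probability of recovering all of $\iota$ is therefore at most $(1-n^{-2Ca}/4)^{M/2}$. This tends to zero for small $a$, because $M$ grows polynomially. An estimator with error below $a\rho/2$ would recover $\iota$. ∎

### A.3. Proof of Theorem 2

Under (T2), $w=(s/n)^{\beta/(2\beta+1)}(\log n)^2$, and for large $n$,

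$$\delta+h^\beta\lesssim w(\log n)^{-3/2},\qquad (nhs)^{-1/2}=w/s\le(\log n)^{-3},\qquad n^{-2/5}\le h\le n^{-1/(2\beta+1)}. \tag{A.6}$$

Throughout, $x\in[h,1-h]$ and $A(x)=A(x,0)$.

*Linearization.* Write the residual in $S(x,\theta)$ as $\xi_i-R_i$. For $|\theta|\le C_1\rho$, Lemma A.2(i) gives $\mathrm E(|R_i|\mid X_{ij})\lesssim\rho$. By Bernstein's inequality as above, the part of $S$ involving $R_i$ differs from its mean by $O\{\rho(\rho/s)^{1/2}\}$, uniformly. By (A.6) this is $O\{w(\log n)^{-3/4}\}$.

Put $\tilde\xi_i=\xi_i-\mathrm E(\xi_i|X_{ij})$. Using (A.4), $|b|\lesssim\delta$ and the Lipschitz continuity of $A$, we get

$$S(x,\theta)=\frac1{n_2h}\sum_{i>n_1} K(v_i)\mathbf p(v_i)\tilde\xi_i-A(x)\Gamma\theta+o_p(w/\sqrt{\log n}).$$

By (A.5) this applies at the root of the score. Hence, uniformly in $x$,

$$\hat m_{\mathrm{BK},j}(x)-m_j(x)=\frac1{n_2hA(x)}\sum_{i>n_1} K^*(v_i)\tilde\xi_i+o_p(w/\sqrt{\log n}). \tag{A.7}$$

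*Standard error.* Let $V(z)=f_j(z)\operatorname{Var}(\xi|X_j=z)$. Explicitly,

$$V(z)=\int q_j(z,t)\big[\Lambda(t/\sigma)\Lambda(-t/\sigma)+\{\Lambda(t/\sigma)-\Lambda(t/s)\}^2\big]dt-b(z)^2/f_j(z).$$

The bracket has integral $O(s)$, and it is at least $\Lambda(-1)^2$ for $|t|\le s$. Also $b=o(s)$, and $b$ is $O(s)$-Lipschitz. By Lemma A.1, $V\asymp s$ and $V/s$ is Lipschitz.

Lemma A.2(i) and Bernstein's inequality, applied uniformly over $|\theta|\le C_1\rho$, give

$$s|\hat A(x)-A(x)|+|\hat V(x)-V(x)|\lesssim sh+\rho$$

with high probability. Since $h+\rho/s=o(1/\log n)$,

$$\widehat{\mathrm{se}}(x)=\frac{\|K^*\|_2}{A(x)}\left\{\frac{V(x)}{n_2h}\right\}^{1/2}\{1+o_p(1/\log n)\}. \tag{A.8}$$

The width is thus of order $w\sqrt{\log n}\lesssim\rho_n(\sigma)(\log n)^8$.

*Gaussian approximation.* Put $\varepsilon_i=\tilde\xi_i\{s/V(X_{ij})\}^{1/2}$. Given the $X_{ij}$, these variables are independent, centered and bounded, with variances $s/f_j(X_{ij})$. On the kernel window, $V(X_{ij})/V(x)=1+O(h)$. By Bernstein's inequality, the leading term of (A.7) divided by that of (A.8) equals

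$$\|K^*\|_2^{-1}(n_2hs)^{-1/2}\sum_{i>n_1} K^*(v_i)\varepsilon_i+O_p(h\sqrt{\log n}).$$

We use the theorem of Sakhanenko (1984). If independent centered variables satisfy $\lambda\mathrm E|\varepsilon_i|^3e^{\lambda|\varepsilon_i|}\le\mathrm E\varepsilon_i^2$, they can be coupled with independent centered normal variables of the same variances. The maximal difference $\Delta$ of the two partial sum sequences then obeys $\mathrm Ee^{c\lambda\Delta}\le1+\lambda(\sum\mathrm E\varepsilon_i^2)^{1/2}$. For uniformly bounded variables a constant $\lambda$ works, however small their variances are.

Order the observations by $X_{ij}$ and put $T(z)=\sum_{X_{ij}\le z}\varepsilon_i$. Its conditional variance is $n_2sz+O_p(s\sqrt n)$, uniformly in $z$. The coupling and Lévy's modulus of continuity give a Wiener process $B$ with

$$\sup_z|T(z)-\sqrt{n_2s}\,B(z)|=O_p\{\log n+(s\sqrt n\log n)^{1/2}\}.$$

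By (A.6) this is $o_p\{(nhs/\log n)^{1/2}\}$. Integration by parts now yields, uniformly in $x$,

$$\frac{\hat m_{\mathrm{BK},j}(x)-m_j(x)}{\widehat{\mathrm{se}}(x)}=\frac{1}{\|K^*\|_2\sqrt h}\int K^*\Big(\frac{z-x}h\Big)dB(z)+o_p\{(\log n)^{-1/2}\}.$$

In the variable $x/h$, the leading term is a stationary Gaussian process with compactly supported covariance $1-\lambda_2t^2/2+o(t^2)$, where $\lambda_2=\|(K^*)'\|_2^2/\|K^*\|_2^2$. Let $\mathcal M$ be its maximal modulus. By the extreme value theorem in the appendix of Bickel and Rosenblatt (1973),

$$\mathrm P\big[a_h(\mathcal M-a_h)-\log\{\sqrt{\lambda_2}/(2\pi)\}\le y\big]\to\exp(-2e^{-y}).$$

This proves the coverage statement along every sequence of parameters, hence uniformly.

*Oracle equivalence.* If $\sigma\ge2s_n$, then $s=\hat\sigma$ and $|s-\sigma|\lesssim\delta=o(s)$. The oracle satisfies (A.7) with $\sigma$ in place of $s$. This replacement changes $A$ by $O(\delta)$. It changes $\tilde\xi_i$ by a bounded centered variable whose conditional mean absolute value is $O(\delta)$. By Bernstein's inequality, the two leading terms differ by $O_p\{\rho(\rho/s)^{1/2}\}=o_p(w/\sqrt{\log n})$. ∎

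### A.4. Proof of Theorem 3

**Part (i).** The bound $\rho_n$ follows from Section A.2, where $\sigma$ was fixed. For the bound $\kappa_n$, take $f\equiv1$ and $g=m^\circ/\sigma_n$. If $|\bar g-g|\le C\epsilon|g|$ with $\epsilon$ small, the derivative bound in the proof of Lemma A.2 gives

$$\mathrm EH\{\Lambda(\bar g),\Lambda(g)\}\lesssim\epsilon^2\,\mathrm E(g^2e^{-|g|/2})\lesssim\epsilon^2\sigma_n. \tag{A.9}$$

In problem (b), keep $m^\circ$ and take $\sigma=\sigma_n/(1+\epsilon)$. In problem (a), keep $\sigma=\sigma_n$, put $u=x_1-1/2$ and $v=1-2x_2$, and take

$$m^\epsilon=(u+\epsilon u^2)-(v+\epsilon v^2)=m^\circ\{1+\epsilon(u+v)\}.$$

Its first component is $u+\epsilon(u^2-1/12)$, which satisfies (2). In both problems these parameters lie in $\mathcal P(\sigma_n)$ for small $\epsilon\ge0$. The targets at $\epsilon$ and $\epsilon'$ are at least $|\epsilon-\epsilon'|/6$ apart in the loss.

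Let $r_n'=o\{\kappa_n(\sigma_n)\}$ be positive, and choose $k_n\to\infty$ with $k_nr_n'=o\{\kappa_n(\sigma_n)\}$. Consider $\epsilon=13kr_n'$ for $1\le k\le k_n$. By (A.9), each law of the sample is within $o(1)$ in total variation of the law at $\epsilon=0$. When $\sigma_n=0$ in (a), the laws coincide. The $k_n$ events $\{\text{loss}\le r_n'\}$ are disjoint, so one of them has probability at most $1/k_n+o(1)$ under its own parameter.

**Part (ii).** Put $g=m/\sigma$ and $N=(n/\sigma)^{1/(2\beta+1)}$. The condition $\sigma\gtrsim\sigma_n^\dagger$ is equivalent to $N^2\lesssim n\sigma$. Lemma A.3 gives $\hat\sigma\asymp\sigma$, $\delta\asymp N^{-\beta}$ and $\hat H\lesssim N/n$. We first show that

$$\mathrm E(Z|\mathbf X)=g-\hat g+R\ \text{ on }\mathcal S,\qquad\int_{\mathcal S}|R|\lesssim\hat H\lesssim N/n. \tag{A.10}$$

A line in direction $x_2$ meets $\mathcal S$ in an interval of length at most $2L\hat\sigma$. Let $G$ be the maximum of $|g|$ on that interval. If $G\le4$, Taylor's formula for the logit gives $|R|\lesssim(\eta-\hat\eta)^2$ there.

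If $G>4$, the line contributes $O(G\sigma)$ to the integral. Suppose $g=G$ at a point of the interval, the other sign being symmetric. Move down from that point by $\min\{G\sigma/(2L),c_0/2\}$, which is at least $cG\sigma$ because $m$ is bounded. Along this segment $g\ge2$ and $\hat g\le1$. So in both cases the contribution is at most $C\int(\eta-\hat\eta)^2dx_2$, and (A.10) follows.

*The case $d\ge3$.* Let $\hat q_k$ be the density of $(X_k,\hat m(\mathbf X))$ restricted to $c_0/2\le X_2\le1-c_0/2$. The proof of Lemma A.1(iii) shows that it is Lipschitz in $t$. By oddness,

$$\Big|\int_{|t|\le\hat\sigma}(t/\hat\sigma)\,\hat q_k(z,t)\,dt\Big|\lesssim\sigma^2.$$

Since $\hat m-m$ is additive, it follows that $|\mathrm E\{1_{\mathcal S}\,\hat g\,(\hat m-m)\}|\lesssim\sigma^2\delta$.

The function $\hat m-m$ is Lipschitz and tends to zero in $L^1$, hence uniformly. So $\hat m$ takes every value $|t|\le1/(4L)$ on $[c_0,1-c_0]^d$. As in Lemma A.1(ii), this gives $\mathrm E(1_{\mathcal S}\hat g^2)\asymp\sigma$. Now

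$$g-\hat g=(\hat\sigma/\sigma-1)\hat g-(\hat m-m)/\sigma.$$

Both sums in (6), divided by $n_2$, have variance $O(\sigma/n)$. By (A.10), their ratio equals

$$\hat\sigma/\sigma-1+O_p\{\delta+N/(n\sigma)+(n\sigma)^{-1/2}\}.$$

Since $N^2\lesssim n\sigma$, we get $\sigma\check\tau-1=O_p\{\delta+(n\sigma)^{-1/2}\}$. Theorem 1 completes this case.

*The case $d=2$.* By (A1)–(A3) for $\hat m$, we have $L^{-2}\le\hat\gamma\le1-L^{-2}$ and $L^{-2}\le|\hat\gamma'|\le L^2$. Thus $\omega$ is supported in $\mathcal S$ and $\int\omega\,dx_2=1$. Moreover $|\omega|\lesssim\sigma^{-1}$ and $|\partial_1\omega|\lesssim\sigma^{-2}$. We also have $\|\psi_x\|_1\lesssim1$, $\|\psi_x\|_\infty\lesssim M\lesssim N$ and $\Psi_x(0)=\Psi_x(1)=0$. Consequently

$$\int W_x\,dx_2=\psi_x,\qquad\int W_x\,dx_1=0,\qquad\sigma\|W_x\|_\infty\lesssim N+\sigma^{-1}.$$

In particular $\int W_x(g-\hat g)=\Pi(g_1-\hat g_1)(x)$.

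By (A4) and Bernstein's inequality, $\|\hat f-f\|_\infty\lesssim\nu=(\log n/n)^{1/4}$ with high probability. On $\mathcal S$ we have $|\mathrm E(Z|\mathbf X)|\lesssim|\eta-\hat\eta|$. So (A.10) and Lemma A.3(ii) give

$$\sigma\|\mathrm E\check g_1-\Pi g_1\|_\infty\lesssim(N+\sigma^{-1})(N/n+\nu N^{-\beta}).$$

One of the four products is $N/(n\sigma)$. The other three are $o\{\rho_n(\sigma)+(n\sigma)^{-1/2}\}$:

- $N^2/n=(n\sigma)^{-1/2}N^{3/2-\beta}$.
- $\nu N^{-\beta}/\sigma=(n\sigma)^{-1/2}\nu\sqrt N$, and $N\le n^{2/5}$.
- $\nu N^{1-\beta}$ is at most the preceding term if $N\sigma\le1$. Otherwise $N\le n^{1/4}$, and it is at most $N^{-\beta}(\log n)^{1/4}=o\{\rho_n(\sigma)\}$.

In addition, $\sigma\|\Pi g_1-g_1\|_\infty\lesssim M^{-\beta}\asymp\rho_n(\sigma)$.

For the random part, write $W_x=\psi_x\omega+\Psi_x\partial_1\omega$. The summands from the first term have bound and variance $O(M/\sigma)$. Apply Bernstein's inequality to the $O(M)$ local basis functions. The centered contribution of this term to $\sigma\check g_1$ is then uniformly

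$$O_p\{(\sigma M\log n/n)^{1/2}+M\log n/n\}=O_p\{\rho_n(\sigma)\}.$$

For the second term, note that $\Psi_x(z)=-\int\psi_x(u)1\{z\le u\}\,du$, and define

$$G_n(u)=\sigma^{3/2}n_2^{-1/2}\sum_{i>n_1}\big[\zeta_i1\{X_{i1}\le u\}-\mathrm E\,\zeta_i1\{X_{i1}\le u\}\big].$$

Collecting terms, we obtain, uniformly in $x$,

$$\sigma(\check g_1-g_1)(x)=-\frac{\Pi G_n(x)-\int_0^1G_n}{\sqrt{n_2\sigma}}+O_p\Big\{\rho_n(\sigma)+\frac N{n\sigma}\Big\}+o\{(n\sigma)^{-1/2}\}. \tag{A.11}$$

Since $\sigma^3\mathrm E\zeta_i^2\lesssim1$, symmetrization and Doob's inequality give $\mathrm E\|G_n\|_\infty\lesssim1$. This proves the rate for $g_1$. The rate for $m_1$ follows from (2) and (7).

**Part (iii).** The function $\rho_n$ is increasing and $\kappa_n$ is nonincreasing, and $\rho_n(\sigma_n^*)\asymp\kappa_n(\sigma_n^*)\to0$. If $\sigma_n\gtrsim\sigma_n^*$, part (ii) gives the oracle rate. If $\sigma_n/\sigma_n^*\to0$ along a subsequence, then $\rho_n(\sigma_n)=o\{\kappa_n(\sigma_n)\}$ along it, and part (i) excludes that rate. ∎

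### A.5. Proof of Theorem 4

The assumptions give $\rho_n(\sigma)=o\{(n\sigma)^{-1/2}\}$ and $N^2=o(n\sigma)$. All remainders in (A.11) are therefore $o_p\{(n\sigma)^{-1/2}\}$.

Put $V_n(u)=\sigma^3\mathrm E[\zeta_i^21\{X_{i1}\le u\}]$. On $\mathcal S$ we have $Z_i^2\asymp1$, and $\int(\partial_1\omega)^2dx_2\asymp\sigma^{-3}$. Hence $V_n'\asymp1$. Any sequence of parameters and admissible pilot samples thus has a subsequence along which $V_n$ converges uniformly to an increasing bi-Lipschitz function $V_\infty$. It suffices to argue along such a subsequence.

The functions $\sigma^{3/2}\zeta\,1\{x_1\le u\}$ form a VC class. Its envelope has bounded second moment and is $O(\sigma^{-1/2})=o(\sqrt n)$. The squared $L^2$ increments are $O(|u-u'|)$, and the means are $O(\delta\sigma^{-1/2})=o(1)$. These conditions give the functional central limit theorem for classes changing with $n$ (van der Vaart and Wellner 1996, Theorem 2.11.22). So $G_n$ converges weakly to $B\circ V_\infty$, where $B$ is a Wiener process.

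The operator $\Pi$ is local, is bounded in supremum norm, and reproduces constants. Hence $\|\Pi G_n-G_n\|_\infty=o_p(1)$, and

$$\sigma^{3/2}\sqrt{n_2}\,\|\check g_1-g_1\|_\infty\ \xrightarrow{d}\ \Big\|B\circ V_\infty-\int_0^1B\circ V_\infty\Big\|_\infty.$$

Given the data, $\sigma^{3/2}\sqrt{n_2}$ times (8) has exactly the law of the same functional with $V_\infty$ replaced by

$$\hat V_n(u)=\sigma^3n_2^{-1}\sum_{i>n_1}\zeta_i^21\{X_{i1}\le u\}.$$

This monotone function has mean $V_n(u)$ and variance $O\{1/(n\sigma)\}$, so it converges uniformly to $V_\infty$ in probability. The limit law is that of the norm of a nonzero centered Gaussian element of $C[0,1]$. Its distribution function is continuous and strictly increasing on $[0,\infty)$. Therefore $\sigma^{3/2}\sqrt{n_2}\,\hat q_\alpha$ converges in probability to its $1-\alpha$ quantile, and both claims follow. ∎
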